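# Short-lived High-volume Bandits: A Short Proof via the Costliest Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online platforms must often test many items that expire soon after they arrive. Jia, Li, Ravi, Oli, Duff and Anderson (2023) modeled this as a Bayesian bandit problem with $n$ plays and $n^\rho$ new arms per round, each arm having lifetime $w$. Their main theorem states that an elimination policy has loss $\tilde O(n^{-\min\{\rho,\frac12(1+\frac1w)^{-1}\}})$. We give a short proof of this theorem for the same policy. Instead of following the surviving arms through all phases, we examine only the costliest phase. This bounds the regret on each instance by an average of inverse gaps, whose expectation is a one-line integral. We also derive the accompanying $\Omega(n^{-\min\{\rho,1/2\}})$ lower bound by one argument that covers every $\rho$.

## 1. Introduction

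A platform that serves news or ephemeral posts receives new items constantly, and has little time to learn which of them are good. The *Short-lived High-volume Bandits* (SLHVB) problem of Jia et al. (2023a) describes this situation through three features.

- **Many short-lived arms:** About $n^\rho$ arms arrive in each round and expire $w$ rounds later.
- **Multiple plays:** The learner commits to $n$ plays per round before seeing their rewards.
- **Random instances:** The mean rewards are independent draws from a prior with bounded density.

Jia et al. run *Batched Successive Elimination* (BSE) on each set of arrivals, one phase per round. They call the tuned version the *Hybrid policy*, and their main theorem bounds its loss.

Their analysis is an induction that alternates between the number of survivors and the width of the confidence intervals. Each phase has its own explicit width and its own concentration event for the number of near-optimal arms. These events are likely only when $\rho$ exceeds a *threshold exponent*, which leads to three regimes of $\rho$. A separate decomposition into internal and external loss then converts regret into loss. We show that all of these steps can be dropped.

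### 1.1. Our Contributions

1. **A short proof of the main theorem.** We prove the loss bound for the Hybrid policy for all $\rho>0$ and $w\ge1$ (Theorem 1). The key step is a deterministic argument about one phase of BSE. The only outside facts used are the subgaussian tail bound and the law of large numbers. The complete proof is in Sections EC.1–EC.3.
2. **No threshold exponent.** The Bayesian regret bound for BSE holds however few arms there are (Proposition 2). Hence one choice of the number of phases works for every $\rho$.
3. **One argument for the lower bound.** Jia et al. combine two lower bounds, one of which invokes a result on infinitely many arms. We give a single direct proof (Theorem 2). We also show that the constant in this bound must depend on the prior.

## 2. Literature Review

**Short-lived bandits.** The model, the policy and both rates are due to Jia et al. (2023a). The conference version (Jia et al. 2023b) and the journal version announce the same rates. Our numbering and our comparison of proofs refer to the arXiv version, the only one whose proofs we have examined. We know of no other proof of the theorem.

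**Batched bandits.** Following Perchet et al. (2016), Gao et al. (2019) introduced BSE and bounded its regret in terms of the smallest gap. Jia et al. (2023a, Proposition 2) observed that this bound has infinite expectation under the prior.

Esfandiari et al. (2021) obtained a bound in terms of the sum of the inverse gaps, which is the closest precursor of our Proposition 1. Their algorithm adapts the batch sizes so that each arm's play count grows by a fixed factor per batch. In BSE the batch sizes are fixed, so a survivor's count can jump when many other arms are eliminated, and their arm-by-arm argument does not apply. The costliest-phase argument handles this difficulty, and we have not seen it elsewhere. Recently, Qiao and Wu (2026) gave a gap-dependent bound for a variant of BSE with adversarial batches. Our clean event is the usual one for successive elimination (Even-Dar et al. 2006).

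**Many arms drawn from a prior.** Integrating truncated inverse gaps against a prior is a known technique, in the tradition of Lai (1987). See Bayati et al. (2020), who also subsample the arms, and Atsidakou et al. (2023). We borrow it for Proposition 2. Our lower bound uses the two sources of loss identified by Jia et al. The underlying tradeoff between trying few and many new arms also appears in Berry et al. (1997), Chakrabarti et al. (2008) and Wang et al. (2008).

## 3. Formulation

A set $A_t$ of $k$ arms arrives in round $t=1,2,\dots$ and can be played in rounds $t,\dots,t+w$. The arms are i.i.d. Each arm $a$ is a reward distribution whose mean $\mu_a$ has law $D$. Given the arms, rewards are independent and $1$-subgaussian. Thus the average $\bar X$ of $s$ rewards from arm $a$ satisfies
$$\mathbb P\big[|\bar X-\mu_a|>x\big]\le 2e^{-sx^2/2}.\tag{1}$$
We keep the assumption and the normalization of Jia et al.

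**Assumption 1 (Bounded Density).** The prior $D$ is supported on $[0,1]$ and has a density $f$ with $0<C_1\le f\le C_2$ on $[0,1]$.

In round $t$, a *policy* $\pi$ uses the past rewards to choose a number $\pi_t(a)$ of plays for each available arm, with $\sum_a\pi_t(a)=n$. Let $\mu_t^*$ be the largest mean available in round $t$. The *loss* is
$$\mathrm{Loss}_n(\pi,D)=\mathbb E\left[\limsup_{T\to\infty}\frac1{nT}\,\mathbb E_\pi\Big[\sum_{t=1}^T\sum_a\pi_t(a)(\mu_t^*-\mu_a)\Big]\right],$$
where the inner expectation is conditional on the arms.

Asymptotic statements are for $n\to\infty$ with $\rho$, $w$ and $D$ fixed and $k=\Theta(n^\rho)$. Jia et al. write $k=O(n^\rho)$ but use $k=n^\rho$ in their proofs, and Theorem 2 shows that a lower bound on $k$ is needed. Logarithms are natural.

## 4. Upper Bounds

We first recall BSE and bound its regret, on a fixed instance and then on average. We then recall the Hybrid policy and state the main theorem. The proofs are in the E-Companion.

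### 4.1. The Batched Successive Elimination Algorithm

BSE spends $n$ plays on $K$ arms in phases $0,1,\dots,\ell$, where $\ell\ge1$. Define
$$r=(K/n)^{1/(\ell+2)}\qquad\text{and}\qquad \varepsilon_i=r^{\ell-i}\quad(0\le i\le\ell).$$
Each phase $i<\ell$ gets $\lfloor\varepsilon_in\rfloor$ plays, and phase $\ell$ gets the rest. This is the *revised geometric grid* of Jia et al. We assume $r\le1/2$, so that the first $\ell$ phases fit in the budget. Since we set $\varepsilon_\ell=1$, every phase $i\le\ell$ has at most $\varepsilon_in$ plays.

**Algorithm 1 (BSE).** Let $S_0$ contain all $K$ arms. In phase $i=0,\dots,\ell-1$:

1. Play each $a\in S_i$ exactly $n_i=\lfloor\varepsilon_in/|S_i|\rfloor$ times, and let $\bar X_a$ be the average of these rewards.
2. Set $\tau_i=3\sqrt{(\log n)/n_i}$ and $S_{i+1}=\{a\in S_i:\bar X_a\ge\max_{b\in S_i}\bar X_b-\tau_i\}$.

In phase $\ell$, play any arm of $S_\ell$.

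Plays left over from rounding in phase $i$ go to any arm of $S_i$. In particular, a sole survivor receives all remaining plays.

### 4.2. The Costliest Phase

Let $\mu^*$ be the largest of the $K$ means, and let $\Delta_a=\mu^*-\mu_a$ be the *gap* of arm $a$. If arm $a$ is played $N_a$ times in total, the *regret* is $\mathrm{Reg}=\frac1n\mathbb E[\sum_aN_a\Delta_a]$. We measure the difficulty of an instance by its average truncated inverse gap,
$$H=\frac1K\sum_{a:\,\Delta_a>0}\min\Big\{n,\frac1{\Delta_a}\Big\}.$$

**Proposition 1 (Regret on a Fixed Instance).** *If the means lie in $[0,1]$ and the best arm is unique, then BSE satisfies*
$$\mathrm{Reg}\le B:=(\ell+1)\,r^\ell\,(2+144H\log n).$$

The idea is as follows. A poor arm can reach a phase only if the previous phase was crowded. If the phase in question is the costliest, then the arms in that crowd cannot be much worse than this arm. Many arms with small gaps make $H$ large.

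### 4.3. The Bayesian Regret

The bound $B$ is affine in $H$, and $H$ is an average over arms. We can therefore take its expectation one arm at a time.

**Proposition 2 (Bayesian Regret).** *If the $K$ means are i.i.d. with a density on $[0,1]$ bounded by $C_2$, then*
$$\mathbb E[\mathrm{Reg}]\le\mathbb E[B]\le217\,C_2\,(\ell+1)\Big(\frac Kn\Big)^{\ell/(\ell+2)}\log^2n .$$

This is the rate in Theorem 2 of Jia et al. (2023a). It requires neither their threshold condition $\rho\ge\frac{\ell-1}{2\ell+1}$ nor a lower bound on the density.

### 4.4. Loss of the Induced Policy

Given $\ell\le w$ and $K\le k$, the *induced policy* samples $K$ arms uniformly from each $A_t$. It runs BSE on them, executing phase $i$ in round $t+i$. Every round after the first $\ell$ contains one phase of each index, and hence exactly $n$ plays. Spare plays in the first $\ell$ rounds are assigned arbitrarily.

The *Hybrid policy* $\mathbb H(\rho,w)$ of Jia et al. is the induced policy with the following parameters.

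| Regime | $\ell$ | $K$ |
|---|---|---|
| $\rho<\frac15$ | $1$ | $k$ |
| $\frac15\le\rho<\frac w{2w+2}$ | any $\ell\le w$ with $\frac{\ell-1}{2\ell+1}\le\rho<\frac\ell{2\ell+2}$ | $k$ |
| $\rho\ge\frac w{2w+2}$ | $w$ | $\min\{k,\lfloor n^{w/(2w+2)}\rfloor\}$ |

Put $\gamma=\min\{\rho,\frac w{2w+2}\}$. The only property of the table that we use is that, in every row,
$$K=\Theta(n^\gamma)\qquad\text{and}\qquad\gamma\le\frac\ell{2\ell+2}.\tag{2}$$

**Theorem 1 (Loss of the Hybrid Policy; Theorem 3 of Jia et al. 2023a).** *For every $\rho>0$, $w\ge1$ and prior $D$ satisfying Assumption 1,*
$$\mathrm{Loss}_n(\mathbb H(\rho,w),D)=O\Big(n^{-\min\{\rho,\ \frac12(1+\frac1w)^{-1}\}}\log^2n\Big).$$
*The same bound holds for every induced policy that satisfies (2).*

The parameters in the last row of the table satisfy (2) for every $\rho$. So the three regimes are unnecessary in the policy as well as in the proof.

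To prove the theorem, we compare each play with the ideal reward $1$ rather than with $\mu_t^*$. This decouples the different sets of arrivals and gives
$$\mathrm{Loss}_n\le\mathbb E[1-\mu^*]+\mathbb E[B].\tag{3}$$
Under (2), both terms are $\tilde O(n^{-\gamma})$.

## 5. Lower Bounds

A policy that tries many new arms pays a constant for each of them. A policy that tries few rarely holds an excellent arm, so it loses to the best new arrival. Both effects are governed by the average number of new arms tried per round.

**Theorem 2 (Lower Bound).** *Let $k\ge2$, and let $D$ satisfy Assumption 1. Then every policy $\pi$ has*
$$\mathrm{Loss}_n(\pi,D)\ge\frac1{32\,C_2\,w^2\min\{k,\sqrt n\}}.$$

For $k=n^\rho$, this is the rate $\Omega(w^{-2}n^{-\min\{\rho,1/2\}})$ of Theorem 4 in Jia et al. (2023a). They state it with the constant $1/96$, which Theorem 2 recovers when $C_2\le3$.

That constant cannot hold for all priors. Let $f=200w^2$ on $[1-\frac1{400w^2},1]$, and spread the remaining half of the mass uniformly over the rest of $[0,1]$. Take $\rho<1/5$, so that the Hybrid policy has $\ell=1$ and $K=k$. Then
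$$\mathbb E[1-\mu^*]\le\int_0^\infty e^{-200w^2kx}\,dx+2^{-k}\qquad\text{and}\qquad\mathbb E[B]=o(1/k).$$
By (3), the loss is at most $(1+o(1))/(200w^2k)$. The same example works with any larger number in place of $200$.

## 6. Conclusion and Future Directions

The guarantee for the Hybrid policy follows from an inequality for the costliest phase of BSE and one integral against the prior. We have left two questions aside.

1. **Fixed lifetimes.** For $\rho>w/(2w+2)$, the exponents in Theorems 1 and 2 differ, as they do in Jia et al. (2023a).
2. **Logarithmic factors.** Our bound has a factor $\log^2n$ for every $\ell$. One logarithm comes from the elimination rule and the other from $H$. We have not tried to optimize this power.

# E-Companion

## EC.1. Proof of Proposition 1: Regret on a Fixed Instance

Let $G_i=\max_{a\in S_i}\Delta_a$. Phase $i$ contributes at most $\varepsilon_iG_i$ to $\frac1n\sum_aN_a\Delta_a$. We call $\varepsilon_iG_i$ the *cost* of phase $i$.

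**The clean event.** Since $\varepsilon_in\ge r^\ell n=K/r^2\ge|S_i|$, we have $n_i\ge\varepsilon_in/(2|S_i|)$. Call the run *clean* if $|\bar X_a-\mu_a|\le\tau_i/2$ in every phase $i<\ell$ and for every $a\in S_i$. Given the earlier phases, each of these inequalities fails with probability at most $2n^{-9/8}$, by (1). So the run is clean except with probability at most $2\ell K/n$.

In a clean run the best arm is never eliminated, because no empirical mean exceeds its own by more than $\tau_i$. Every $a\in S_{i+1}$ then has an empirical mean at most $\tau_i$ below that of the best arm, so $\Delta_a\le2\tau_i$. Hence
$$G_{i+1}^2\le4\tau_i^2\le\frac{72\,|S_i|\log n}{\varepsilon_in}\qquad(0\le i<\ell).\tag{4}$$

**The costliest phase.** Fix a clean run, and let $j$ maximize $\varepsilon_jG_j$. Suppose that $\varepsilon_jG_j>r^\ell$. Then $j\ge1$, since $\varepsilon_0G_0\le r^\ell$. Also $G_j>r^\ell\ge1/n$.

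As $\varepsilon_{j-1}=r\varepsilon_j$, the choice of $j$ gives $G_{j-1}\le G_j/r$. So each suboptimal arm of $S_{j-1}$ contributes at least $\min\{n,r/G_j\}=r/G_j$ to the sum $KH$. These arms make up at least half of $S_{j-1}$, because $S_{j-1}\supseteq S_j$ contains a suboptimal arm and the best arm is unique. Therefore
$$|S_{j-1}|\le 2KH\,G_j/r.$$
Substituting this into (4) with $i=j-1$ and multiplying by $\varepsilon_j/G_j$, we obtain
$$\varepsilon_jG_j\le\frac{144\,KH\log n}{r^2n}=144\,r^\ell H\log n .$$

Thus, in a clean run, each of the $\ell+1$ phases costs at most $r^\ell\max\{1,144H\log n\}$. Runs that are not clean add at most $2\ell K/n=2\ell r^{\ell+2}\le(\ell+1)r^\ell$ to the regret. The total is at most $B$. $\square$

## EC.2. Proof of Proposition 2: Bayesian Regret

The best arm is almost surely unique, so Proposition 1 applies. If $K=1$, then $H=0$. Otherwise, fix an arm $a$ and condition on $y=\max_{b\ne a}\mu_b$, which is independent of $\mu_a$. Arm $a$ is suboptimal exactly when $\mu_a<y$, and then $\Delta_a=y-\mu_a$. Its expected contribution to $KH$ is therefore
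$$\int_0^y\min\Big\{n,\frac1x\Big\}f(y-x)\,dx\le C_2(1+\log n).$$
Hence $\mathbb E[H]\le C_2(1+\log n)$. Since $r\le1/2$, we have $n\ge8$ and $\log n\ge2$. Together with $C_2\ge1$, this gives $2+144\,\mathbb E[H]\log n\le217\,C_2\log^2n$. $\square$

## EC.3. Proof of Theorem 1: the Main Upper Bound

By (2), we have $r\le1/2$ for large $n$. Let $Y_t$ be the average of $1-\mu^*+B$ over all $K$-element subsets of $A_t$. It is a bounded function of the means in $A_t$, so the $Y_t$ are i.i.d.

Replace $\mu_t^*$ by $1$, and charge each play to the run of BSE that makes it. By Proposition 1, almost surely,
$$\frac1n\,\mathbb E_\pi\Big[\sum_{t=1}^T\sum_a\pi_t(a)(\mu_t^*-\mu_a)\Big]\le\ell+\sum_{t=1}^TY_t,$$
where the term $\ell$ covers the spare plays in the first $\ell$ rounds. Dividing by $T$ and applying the strong law of large numbers proves (3).

For the first term of (3), Assumption 1 gives
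$$\mathbb E[1-\mu^*]\le\int_0^1(1-C_1x)^K\,dx\le\frac1{C_1K}=O(n^{-\gamma}).$$
For the second, the inequality in (2) is equivalent to $(1-\gamma)\frac\ell{\ell+2}\ge\gamma$. So Proposition 2 gives $\mathbb E[B]=O(n^{-\gamma}\log^2n)$. Finally, $\frac w{2w+2}=\frac12(1+\frac1w)^{-1}$. $\square$

## EC.4. Proof of Theorem 2: the Lower Bound

Set
$$m=\min\{k,\sqrt n\},\qquad p=\frac1{2wm},\qquad c=\frac{mp^2}4=\frac1{16w^2m}.$$
Let $F$ be the distribution function of $D$. The variables $q_a=1-F(\mu_a)$ are i.i.d. uniform on $[0,1]$. Since $F$ is nondecreasing and $C_2$-Lipschitz, any two arms $a,b$ available in round $t$ satisfy
$$C_2(\mu_t^*-\mu_a)\ge(q_a-q_b)^+.\tag{5}$$

Call an arm *good* if $q_a\le p$, and *fresh* in round $t$ if it has not been played before round $t$. Let $u_t$ be the expected number of distinct fresh arms played in round $t$, with $u_t=0$ for $t\le0$. Define the scaled loss of round $t$ as
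$$L_t=\frac{C_2}n\,\mathbb E\Big[\sum_a\pi_t(a)(\mu_t^*-\mu_a)\Big].$$

**One round.** Condition on the policy's random seed, the rewards before round $t$, and the means of the arms already played. This fixes $\pi_t$. It reveals nothing about the fresh arms, so their $q_a$ remain i.i.d. uniform. All arms of $A_t$ are fresh. We bound the conditional expectation of the left side of (5) in two cases.

- If $a$ is fresh, compare it with another arm $b\in A_t$. The expectation is at least $\mathbb E[(q_a-q_b)^+]=1/6\ge c$.
- If $a$ is neither fresh nor good, compare it with the best arm of $A_t$. The expectation is at least
$$\mathbb E\Big[\big(p-\min_{b\in A_t}q_b\big)^+\Big]=\int_0^p\big(1-(1-x)^k\big)\,dx\ge\int_0^p\frac{mx}2\,dx=c.$$
Here we used $(1-x)^k\le e^{-mx}\le1-mx/2$ for $0\le mx\le1$.

The first case gives $L_t\ge u_t/(6n)$. The two cases together cover every play, unless some available good arm has already been played. Such an arm was first played in a round $s$ with $t-w\le s<t$. The expected number of good arms first played in round $s$ is $pu_s$. Hence
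$$L_t\ge\frac{u_t}{6n}\qquad\text{and}\qquad L_t\ge c\Big(1-p\sum_{s=t-w}^{t-1}u_s\Big).\tag{6}$$

**Averaging over rounds.** Fix $T$, and let $\bar L$ and $\bar u$ be the averages of $L_t$ and $u_t$ over $t=1,\dots,T$. Only $kT$ arms have arrived by round $T$, so $\bar u\le k$.

- If $\bar u\le m$, the second bound in (6) gives $\bar L\ge c(1-pw\bar u)\ge c/2$.
- If $\bar u>m$, then $m<k$, so $m=\sqrt n$. The first bound in (6) gives $\bar L\ge1/(6m)\ge c/2$.

So $\bar L\ge c/2$ for every $T$. The quantity inside the $\limsup$ in the definition of the loss lies in $[0,1]$. The reverse Fatou lemma therefore gives
$$\mathrm{Loss}_n(\pi,D)\ge\frac c{2C_2}=\frac1{32\,C_2\,w^2m}.\qquad\square$$
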